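\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,mathrsfs,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\dH}{d_{\mathrm H}}
\onecolumn

\begin{document}
\title{Sequence Reconstruction for the Multiple-Deletion Multiple-Substitution Channel: The Exact Number of Reads for Long Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of distinct reads needed to reconstruct a transmitted sequence exceeds by one the largest intersection size of two error balls. We determine this number exactly for the $q$-ary $t$-deletion $s$-substitution channel, for all fixed $q\geq2$, $t\geq2$ and $s\geq1$ and all sufficiently large lengths $n$. We find the largest intersection size both over all pairs of distinct sequences and over pairs with Hamming distance at least $2$. It is given by an explicit finite sum of products of binomial coefficients, and for $(q,t,s)=(2,2,1)$ it equals $\lfloor13n^2/4\rfloor-30n+79$. We also find all pairs that attain it. They differ only at the center, and they alternate between two symbols on each side of it, except that for $q\geq3$ the first and last symbols must break the alternation.
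\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a stored sequence is read several times, and that every read is corrupted in a different way. Levenshtein \cite{Lev1,Lev2} asked how many distinct reads guarantee that the sequence can be recovered. The answer is one more than the \emph{read coverage} of the code, that is, the largest number of outputs that two codewords can have in common. The question is relevant to DNA storage, where many reads of each strand are available.

Channels with one type of error are well understood. Levenshtein found the exact read coverage of the whole space for any number of substitutions, of deletions, or of insertions. Deletion-correcting codes were treated in \cite{Sala} for insertion channels and in \cite{GY,PGK,SG} for deletion channels.

Much less is known when one read contains errors of two types. Abu-Sini and Yaakobi \cite{AY} solved the binary problem for one insertion and one substitution. For one deletion and one substitution, Song, Cai and Quek \cite{SCQ1} proved that two sufficiently long $q$-ary sequences with Hamming distance at least $2$ have at most $2qn-3q-2-\delta_{q,2}$ common outputs, where $\delta_{q,2}$ is the Kronecker delta, and that this is tight. Li, Sun and Ge \cite{LSG1,LSG2} refined the binary case and constructed reconstruction codes. For one deletion and two substitutions, the maximum was found up to an additive constant in \cite{SCQ2}. We know of no exact result for a channel that makes substitutions and more than one deletion.

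In this work, we solve the problem for all such channels with fixed numbers of errors. For any fixed $q\geq2$, $t\geq2$ and $s\geq1$, and all sufficiently large $n$, we give the exact maximum intersection size of two $t$-deletion $s$-substitution balls and characterize the pairs that attain it. We do this in Levenshtein's uncoded setting and under the distance condition of \cite{SCQ1}.

The answer cannot be extrapolated from the case $t=1$. The word $01010$ can be turned into $000$ by two deletions, and $000$ also arises from $010$ by one substitution. Thus, inside an alternating substring, two deletions imitate a substitution while moving everything after it by two positions. A sequence can use this effect on the left of the place where it differs from another sequence, while the other sequence uses it on the right. The resulting common outputs contribute to the leading term. This forces the two sequences to differ at the center, whereas the extremal pairs in \cite{SCQ1} differ in their first two positions.

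Our proof has three steps. We first describe the intersection for an arbitrary pair, up to a set of lower order. This shows that an extremal pair is determined outside a bounded neighborhood of its ends, once the place of the difference is given. We then determine the ends by a local comparison. Finally, we count the intersection exactly for the remaining candidates and choose the best one.

Section II states the main result and gives some preliminary lemmas. Section III describes the intersection of two arbitrary balls. The main result is proved in Section IV, and Section V lists some remaining questions.

\section{Problem description and main result}

Let $\Sigma_q=\{0,1,\ldots,q-1\}$, $[i,j]=\{i,\ldots,j\}$ and $[n]=[1,n]$. For $\bm x\in\Sigma_q^n$, we write $x_{[i,j]}=x_i\cdots x_j$, and $x_{[n]\backslash i}$ for $\bm x$ with its $i$th symbol deleted. A \emph{run} is a maximal constant substring. The alternating sequence $abab\cdots$ of length $k$ is denoted by $A_k(ab)$, and $\dH$ is the Hamming distance.

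The ball $B_{t,s}(\bm x)$ consists of the results of exactly $t$ deletions and at most $s$ substitutions in $\bm x$. It is empty if $t<0$ or $s<0$. Put $D_t=B_{t,0}$ and $S_s=B_{0,s}$. For any of these ball functions $B$, put $B(\bm x,\bm y)=B(\bm x)\cap B(\bm y)$, and put $B(Z)=\bigcup_{\bm z\in Z}B(\bm z)$ for a set $Z$. The read coverage $\nu(\mathscr C;B)$ is the maximum of $|B(\bm x,\bm y)|$ over distinct $\bm x,\bm y\in\mathscr C$. Throughout,
$$Q=q-1,\qquad e=t+s.$$
The alphabet size and the numbers of errors are fixed. Implied constants depend only on them and on constants appearing in the hypotheses.

We first define the candidates for the extremal pairs.

\begin{defn}\label{def-pair}
Let $k,l>t$, and let $\bm L$ be the reversal of $A_k(01)$. For $h=2$, and for $h=1$ when $q\geq3$, put
\begin{align*}
h=2:&\qquad \bm x=\bm L\,10\,A_l(01),&&\bm y=\bm L\,01\,A_l(01);\\
h=1:&\qquad \bm x=\bm L\,1\,A_l(02),&&\bm y=\bm L\,2\,A_l(02).
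\end{align*}
If $q\geq3$, make two further changes, the same in both sequences. Replace the first symbol by a symbol that does not occur in $\bm L$, and replace the last symbol by a symbol that does not occur in the displayed suffix of length $l$. Any pair obtained in this way, up to permuting the alphabet and exchanging $\bm x$ and $\bm y$, is an \emph{$(h,k,l)$-pair}. Its length is $k+h+l$ and its Hamming distance is $h$.
\end{defn}

Next we give the formula for their intersection size. A \emph{type} is a tuple of integers $\tau=(j;r_1,\ldots,r_{s+1})$ with $0\leq j\leq s$ and $t+2s\geq r_1\geq\cdots\geq r_{s+1}\geq0$. Define
\begin{equation}\label{eq-F}
\varphi_r(d)=\max\Big\{0,\Big\lceil\frac{r-d}2\Big\rceil\Big\},\qquad
F_\tau(d)=j+\sum_{i=1}^{s+1}\varphi_{r_i}(d).
\end{equation}
With $a_i=a-j-r_1-\cdots-r_i$, $b_i=\lfloor(r_i-r_{i+1})/2\rfloor$ and $0^0=1$, let
\begin{equation}\label{eq-omega}
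\omega_a(\tau)=\binom aj(q-2)^j\binom{a_s}{r_{s+1}}\prod_{i=1}^s\binom{a_i+b_i}{b_i}.
\end{equation}
Let $\omega_a$ vanish on tuples that are not types. Put $M_a(\tau)=\omega_a(\tau)$ if $q=2$, and
\begin{equation}\label{eq-M}
M_a(\tau)=\omega_a(\tau)-\omega_{a-1}(j-1;r_1,\ldots,r_{s+1})+\omega_{a-1}(j;r_1-2,r_2,\ldots,r_{s+1})
\end{equation}
if $q\geq3$. Let $\bm x^\circ$ and $\bm y^\circ$ be the substrings on $[k-t+1,k+h+t]$ of the sequences displayed in Definition~\ref{def-pair}. They do not depend on $k$ or $l$. For types $\tau,\tau'$, let $K_h(\tau,\tau')=|W(\bm x^\circ)\cap W(\bm y^\circ)|$, where
$$W(\bm w)=\bigcup_{d,d'\geq0,\ d+d'\leq t}B_{t-d-d',\,s-F_\tau(d)-F_{\tau'}(d')}\big(w_{[d+1,\,2t+h-d']}\big)\subseteq\Sigma_q^{t+h}.$$
Finally, put
\begin{equation}\label{eq-P}
P_h(k,l)=\sum_{\tau,\tau'}K_h(\tau,\tau')M_{k-t}(\tau)M_{l-t}(\tau'),\qquad
N_h(n)=P_h\Big(\Big\lfloor\frac{n-h}2\Big\rfloor,\Big\lceil\frac{n-h}2\Big\rceil\Big).
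\end{equation}
Neither the range of summation nor $K_h$ depends on $n$. Hence $P_h$ is a polynomial, and $N_h$ is a polynomial on each parity class of $n$.

\begin{thm}\label{thm-main}
Fix $q\geq2$, $t\geq2$ and $s\geq1$. For all sufficiently large $n$ and all $\bm x,\bm y\in\Sigma_q^n$, the following hold.
\begin{itemize}
\item[1)] If $\dH(\bm x,\bm y)\geq2$, then $|B_{t,s}(\bm x,\bm y)|\leq N_2(n)$. Equality holds if and only if $\bm x,\bm y$ form a $(2,k,l)$-pair with $|k-l|\leq1$.
\item[2)] If $\dH(\bm x,\bm y)=1$ and $q\geq3$, then $|B_{t,s}(\bm x,\bm y)|\leq N_1(n)$. Equality holds if and only if $\bm x,\bm y$ form a $(1,k,l)$-pair with $|k-l|\leq1$.
\item[3)] The read coverage of the whole space is
$$\nu(\Sigma_q^n;B_{t,s})=\begin{cases}
N_2(n),&\text{if }t(q-1)>s(q-2),\\
N_1(n),&\text{if }t(q-1)<s(q-2),\\
\max\{N_1(n),N_2(n)\},&\text{if }t(q-1)=s(q-2).
\end{cases}$$
It is attained only by pairs described in 1) and 2).
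\end{itemize}
\end{thm}

The proof, given in Section IV, also shows that $N_h(n)=\gamma_hn^{e-1}+O(n^{e-2})$, where
\begin{equation}\label{eq-gamma}
\gamma_1=\frac{(tQ+qs)Q^{s-1}}{t!\,s!}+\theta,\qquad
\gamma_2=\frac{2(tQ+s)Q^{s-1}}{t!\,s!}+\theta,\qquad
\theta=\frac{Q^{s+1}-2(Q-\frac12)^{s+1}+(Q-1)^{s+1}}{(t-2)!\,(s+1)!}.
\end{equation}
Example~\ref{ex-21} evaluates $N_2(n)$ for $(t,s)=(2,1)$ and every $q$. In the rest of this section, the numbers of errors are arbitrary fixed non-negative integers.

\subsection{Some useful observations}

An \emph{alignment} of $\bm z\in\Sigma_q^{n-t}$ with $\bm x\in\Sigma_q^n$ is a strictly increasing map $\alpha:[n-t]\to[n]$. It \emph{deletes} the positions outside its image, and its \emph{mismatches} are the indices $i$ with $z_i\neq x_{\alpha(i)}$. Thus $\bm z\in B_{t,s}(\bm x)$ if and only if some alignment has at most $s$ mismatches. This gives the first observation.

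\textbf{Observation 1}: We have $B_{t,s}(\bm x)=D_t(S_s(\bm x))=S_s(D_t(\bm x))$. If $\bm u$ has length $\ell$, then $\bm u\bm z\in B_{t,s}(\bm x)$ if and only if, for some $(d,c)\in[0,t]\times[0,s]$,
$$\bm u\in B_{d,c}(x_{[1,\ell+d]})\quad\text{and}\quad\bm z\in B_{t-d,s-c}(x_{[\ell+d+1,n]}).$$

The next two observations are standard; see \cite{AY,SCQ1}.

\textbf{Observation 2}: Deleting a symbol from the $i$th run and from the $j$th run of a sequence gives two sequences at Hamming distance $|i-j|$.

\textbf{Observation 3}: Let $p$ and $p'$ be the first and last positions at which $\bm x\neq\bm y$ differ. If $x_{[n]\backslash i}=y_{[n]\backslash j}$ with $i\leq j$, then $i\leq p\leq p'\leq j$, and $x_{[i,p]}$ and $y_{[p',j]}$ are constant. So this common subsequence equals $x_{[n]\backslash p}=y_{[n]\backslash p'}$. We obtain the following.
\begin{itemize}
\item If $\dH(\bm x,\bm y)=1$, then $|D_1(\bm x,\bm y)|=1$ and $|S_1(\bm x,\bm y)|=q$.
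\item If $\dH(\bm x,\bm y)\geq2$, both sizes are at most $2$. They both equal $2$ if and only if $\bm x$ and $\bm y$ differ by a transposition of two adjacent symbols.
\end{itemize}
For the last statement, $|S_1(\bm x,\bm y)|=2$ forces $\dH(\bm x,\bm y)=2$, and $|D_1(\bm x,\bm y)|=2$ forces $x_{p+1}=y_p$ and $y_{p+1}=x_p$.

\begin{lem}\label{lem-size}
Let $\bm w$ have length at most $n$, and let $Z\subseteq S_b(\bm w)$. Then $|D_a(Z)|\leq|Z|n^a/a!$. If $\bm w$ has $n-O(1)$ runs, then
$$|B_{a,b}(\bm w)|=\frac{Q^bn^{a+b}}{a!\,b!}+O(n^{a+b-1})\quad\text{and}\quad|D_a(Z)|=|Z|\frac{n^a}{a!}+O(n^{a+b-1}).$$
\end{lem}
\begin{IEEEproof}
The upper bounds follow by counting error patterns. For the lower bounds, choose $a+b$ positions at mutual distance at least $3$, each position $i$ satisfying $w_i\neq w_{i+1}\neq w_{i+2}$. Delete $a$ of these symbols and change the others. There are $Q^bn^{a+b}/(a!b!)-O(n^{a+b-1})$ such patterns.

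The pattern can be read off the output from left to right. If the next error is at $i$, the output continues with $w_{i+1}w_{i+2}$ for a deletion, and with $cw_{i+1}$, $c\neq w_i$, for a substitution. The first symbol locates the error and the second identifies its type. This proves the first estimate. The second follows from $|D_a(Z)|\geq|B_{a,b}(\bm w)|-|S_b(\bm w)\backslash Z|\,n^a/a!$.
\end{IEEEproof}

\subsection{Cancelling an error}

The next lemma says that an error which can be placed in many different ways can be cancelled. For $s=0$, its first part follows from the bound of Sun and Ge on maximal common subsequences \cite[Lemma 3.3]{SG}.

\begin{lem}\label{lem-cancel}
Let $\bm y\in\Sigma_q^{m+t}$.
\begin{itemize}
\item[1)] If $\bm w\in\Sigma_q^{m+1}$ and $\bm w\notin B_{t-1,s}(\bm y)$, then $|D_1(\bm w)\cap B_{t,s}(\bm y)|=O(1)$.
\item[2)] If $t\leq1$, $\bm w\in\Sigma_q^m$ and $\bm w\notin B_{t,s-1}(\bm y)$, then $|S_1(\bm w)\cap B_{t,s}(\bm y)|=O(1)$.
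\end{itemize}
\end{lem}
\begin{IEEEproof}
1) For each sequence in the intersection, choose a position $i$ of $\bm w$ whose deletion produces it. By Observation 1, there is a label $(d,c)\in[0,t]\times[0,s]$ with
$$w_{[1,i-1]}\in B_{d,c}(y_{[1,i+d-1]}),\qquad w_{[i+1,m+1]}\in B_{t-d,s-c}(y_{[i+d,m+t]}).$$
Suppose $i<j$ have the same label. Let $\alpha$ be the alignment of the prefix $w_{[1,j-1]}$ and $\beta$ that of the suffix $w_{[i+1,m+1]}$, both indexed by positions of $\bm w$ and $\bm y$. Together they have at most $s$ mismatches, and $\alpha(k)\leq k+d\leq\beta(k+1)$ for $k\in[i,j-1]$.

If $\alpha(k)<\beta(k+1)$ for one such $k$, we can follow $\alpha$ up to $k$ and $\beta$ afterwards. This gives $\bm w\in B_{t-1,s}(\bm y)$, a contradiction. Hence $\alpha(k)=\beta(k+1)$ for all these $k$, and so $w_k=w_{k+1}$ for all but at most $s$ of them. Since different sequences come from different runs, each label is used at most $s+1$ times.

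2) Consider a sequence in the intersection that differs from $\bm w$ at position $i$, and an alignment $\alpha_i$ of it with at most $s$ mismatches. Its label is $(d,c,c')$, where $d=\alpha_i(i)-i$, and $c$ and $c'$ count the mismatches before and after $i$. It suffices to show that three positions $i<k<j$ cannot share a label.

Suppose they do. For any $u\in[i,j-1]$, following $\alpha_j$ up to $u$ and $\alpha_i$ afterwards aligns $\bm w$ with at most $c+c'$ mismatches. Therefore $c+c'=s$. So $k$ is not a mismatch of $\alpha_k$, which gives $y_{k+d}\neq w_k$. As $t\leq1$, either $d=0$ and $\alpha_j(k)=k+d$, or $d=t$ and $\alpha_i(k)=k+d$. In the first case take $u=k-1$, and in the second take $u=k$. This discards one of the $c+c'$ mismatches, so $\bm w\in B_{t,s-1}(\bm y)$, a contradiction.
\end{IEEEproof}

Part 2) fails for $t=2$, because $S_1(A_{n-2}(01))\subseteq D_2(A_n(01))$ when $q=2$. This failure is the source of the term $\theta$ in \eqref{eq-gamma}.

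\begin{lem}\label{lem-two}
Let $\bm u$ and $\bm w$ have lengths $m+a$ and $m+a'$, both at most $n$, and let $G=B_{a,b}(\bm u)\cap B_{a',b'}(\bm w)$.
\begin{itemize}
\item[1)] All but $O(n^{a+b-1})$ elements of $G$ lie in $D_a\big(S_b(\bm u)\cap B_{a'-a,b'}(\bm w)\big)$. In particular, $|G|=O(n^{a+b-1})$ if $a>a'$.
\item[2)] If $a'-a\in\{0,1\}$ and $\bm u\notin B_{a'-a,b'-b}(\bm w)$, then $|G|=O(n^{a+b-1})$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $G_i=B_{i,b}(\bm u)\cap B_{a'-a+i,b'}(\bm w)$. For $i\geq1$, each element of $G_i$ comes by one deletion from one of the $O(n^{i+b-1})$ elements of $B_{i-1,b}(\bm u)$. By 1) of Lemma~\ref{lem-cancel}, those outside $G_{i-1}$ contribute $O(1)$ each. Thus $|G_i\backslash D_1(G_{i-1})|=O(n^{i+b-1})$, and iterating gives 1).

For 2), let $H_i=S_i(\bm u)\cap B_{a'-a,b'-b+i}(\bm w)$. In the same way, 2) of Lemma~\ref{lem-cancel} gives $|H_i\backslash S_1(H_{i-1})|=O(n^{i-1})$. Since $H_0=\emptyset$, we get $|H_b|=O(n^{b-1})$. Now apply 1).
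\end{IEEEproof}

\section{Methodology}

In this section, $t\geq2$ and $s\geq0$, and $\bm x,\bm y\in\Sigma_q^n$ are distinct. Their first and last differences are at positions $p$ and $p'$. We show that, apart from $O(n^{e-2})$ elements, $B_{t,s}(\bm x,\bm y)$ consists of two explicit parts. The first is
$$\Omega_{t,s}=B_{t-1,s}\big(D_1(\bm x,\bm y)\big)\cup B_{t,s-1}\big(S_1(\bm x,\bm y)\big),$$
in which one error makes the sequences equal and the other errors are arbitrary. For $t=s=1$, the corresponding set accounts for the leading term in \cite{SCQ1,LSG1}. The second part is defined next.

\subsection{Sliding pairs}

\begin{defn}\label{def-slide}
The ordered pair $(\bm x,\bm y)$ is \emph{sliding} if $[p-2,p']\subseteq[n-2]$ and $x_{i+2}=y_i$ for all $i\in[p-2,p']$. In this case, let $[f,g]\supseteq[p-2,p']$ be the maximal interval on which $x_{i+2}=y_i$, and define $\bm v\in\Sigma_q^{n-2}$ by
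$$v_i=y_i\ \ (i\leq g),\qquad v_i=x_{i+2}\ \ (i\geq f).$$
A \emph{left site} is an index $i\in[f,p-3]$ with $x_i\neq x_{i+1}$, and its \emph{mark} is $x_{i+1}$. A \emph{right site} is an index $i\in[p'+1,g]$ with $y_{i+1}\neq y_{i+2}$, and its mark is $y_{i+1}$. Let $\lambda n$ and $\mu n$ be the numbers of left and right sites.

Let $Z_s$ be the set of sequences at Hamming distance exactly $s+1$ from $\bm v$ that carry the mark at some left site and at some right site. For a pair that is not sliding, put $Z_s=\emptyset$ and $\lambda=\mu=0$.
\end{defn}

If $(\bm x,\bm y)$ is sliding then $x_p=x_{p-2}$, and if $(\bm y,\bm x)$ is sliding then $y_p=x_{p-2}$. These cannot both hold. \emph{We always name the sequences so that $(\bm y,\bm x)$ is not sliding.}

For a sliding pair, $x_{[f,p+1]}$ and $y_{[p'-1,g+2]}$ have period $2$. So the former is alternating if $\lambda>0$, and the latter is alternating if $\mu>0$. Reversing both sequences and exchanging their names preserves the sliding property and exchanges left and right.

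The mark at a site $i$ differs from $v_i$. Writing it at position $i$ of $\bm v$ gives the same sequence as deleting positions $i$ and $i+2$ from $\bm x$ (for a left site) or from $\bm y$ (for a right site). Hence $Z_s\subseteq B_{2,s}(\bm x,\bm y)$, and
\begin{equation}\label{eq-incl}
\Omega_{t,s}\cup D_{t-2}(Z_s)\subseteq B_{t,s}(\bm x,\bm y).
\end{equation}

\begin{exam}
For $\bm x=101010\,10\,010101$ and $\bm y=101010\,01\,010101$, we have $\bm v=101010010101$. The sequence $1\underline{1}1010010\underline{0}01$ lies in $Z_1$. From $\bm x$, its first underlined symbol is produced by two deletions and its second by a substitution. From $\bm y$, the roles are exchanged.
\end{exam}

\subsection{Anchored outputs}

Call two positions of a sequence \emph{close} if the indices of their runs differ by at most $2s+1$. Call $\bm z\in B_{t,s}(\bm x,\bm y)$ \emph{anchored} if one of the following holds:
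\begin{itemize}
\item $\bm z\in B_{t-1,s}(\bm w)$, where $\bm w$ comes from $\bm x$ or $\bm y$ by deleting a position close to $p$ or $p'$;
\item $\bm z\in B_{t,s-1}(\bm w)$, where $\bm w$ comes from $\bm x$ or $\bm y$ by a substitution at $p$ or $p'$.
\end{itemize}

\begin{claim}\label{cl-anch}
All but $O(n^{e-2})$ anchored sequences lie in $\Omega_{t,s}$.
\end{claim}
\begin{IEEEproof}
There are $O(1)$ sequences $\bm w$ in the definition. If $\bm w$ lies in $D_1(\bm x,\bm y)$ or $S_1(\bm x,\bm y)$, its ball is contained in $\Omega_{t,s}$. Otherwise, by 2) of Lemma~\ref{lem-two}, its ball meets $B_{t,s}(\bm x,\bm y)$ in $O(n^{e-2})$ elements.
\end{IEEEproof}

\begin{claim}\label{cl-close}
Suppose $\bm z\in B_{t,s}(\bm x,\bm y)$ is not anchored. Let $\alpha$ and $\beta$ align it with $\bm x$ and $\bm y$, each with at most $s$ mismatches. Then one of them deletes two close positions in $[1,p-1]$, and one of them deletes two close positions in $[p'+1,n]$.
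\end{claim}
\begin{IEEEproof}
By reversal, it suffices to prove the first statement. Neither alignment deletes $p$, so $\alpha(i_0)=p=\beta(i_1)$ for some $i_0,i_1$. If $i_0=i_1$, then $z_{i_0}$ differs from $x_p$ or from $y_p$, and $\bm z$ is anchored. The two remaining cases are symmetric, so assume $i_0<i_1$.

Put $\alpha(0)=\beta(0)=0$, and let $j$ be the least index such that $\alpha>\beta$ on $[j,i_0]$. Then
$$\alpha(j-1)\leq\beta(j-1)<\beta(j)<\alpha(j),$$
so $\alpha$ deletes $\alpha(j)-1$. If it also deletes $\alpha(j)-2$, we are done. Otherwise $\beta(j)=\alpha(j)-1$.

Let $j'\in[j,i_0]$ be the largest index such that $\alpha(j),\ldots,\alpha(j')$ are consecutive. For $i\in[j,j']$, we have $\beta(i)=\alpha(i)-1<p$. Hence $x_{\alpha(i)-1}=z_i=x_{\alpha(i)}$ for all but at most $2s$ of these $i$. So $x_{[\alpha(j)-1,\alpha(j')]}$ has at most $2s+1$ runs. Since $\bm z$ is not anchored, $j'<i_0$. Thus $\alpha$ deletes $\alpha(j')+1<p$, which is close to $\alpha(j)-1$.
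\end{IEEEproof}

The result of a set of deletions depends only on the runs in which they occur. So only $O(n)$ sequences arise from $\bm x$ or $\bm y$ by deleting two close positions.

\subsection{The remaining outputs}

\begin{claim}\label{cl-struct}
We have $\big|B_{t,s}(\bm x,\bm y)\backslash\big(\Omega_{t,s}\cup D_{t-2}(Z_s)\big)\big|=O(n^{e-2})$.
\end{claim}
\begin{IEEEproof}
By Claim~\ref{cl-anch}, we need only consider sequences $\bm z$ that are not anchored.

\emph{Case 1: $t=2$.} By Claim~\ref{cl-close}, one sequence loses two close positions $i_1<i_2<p$, and the other loses two close positions $p'<j_1<j_2$. Suppose first that these are $\bm x$ and $\bm y$, respectively. Call the results $\bm w$ and $\bm w'$, so that $\bm z\in S_s(\bm w,\bm w')$. There are $O(n)$ choices for each of $\bm w$ and $\bm w'$. We may discard $O(1)$ of these choices, since each accounts for $O(n^s)$ sequences $\bm z$.

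If $\dH(\bm w,\bm w')\geq3$, fix three positions at which they differ. Then $\bm z$ differs from one of $\bm w,\bm w'$ in at least two of these positions, so $|S_s(\bm w,\bm w')|=O(n^{s-2})$. All such pairs together contribute $O(n^s)$.

Now let $\dH(\bm w,\bm w')\leq2$. Splitting the distance by position, as in \cite[Observation 2]{SCQ1}, gives $\dH(\bm w,\bm w')=h_L+h_M+h_R$, where
\begin{align*}
h_L&=|\{i\in[i_1,i_2-2]:x_i\neq x_{i+1}\}|,\\
h_M&=|\{i\in[i_2-1,j_1-1]:x_{i+2}\neq y_i\}|,\\
h_R&=|\{i\in[j_1,j_2-2]:y_{i+1}\neq y_{i+2}\}|.
\end{align*}
If $h_L=0$, then $\bm w=x_{[1,i_2-2]}x_{[i_2+1,n]}$. This sequence is unchanged when $i_2$ increases by one, unless $x_{i_2-1}\neq x_{i_2+1}$. Since $h_M\leq2$, at most two $i\in[i_2-1,p-1]$ have $x_i\neq x_{i+2}$. So at most three sequences $\bm w$ occur, and we discard them. The case $h_R=0$ is symmetric.

We are left with $h_L=h_R=1$ and $h_M=0$. Then $(\bm x,\bm y)$ is sliding and $[i_2-1,j_1-1]\subseteq[f,g]$. If $i$ is the index counted by $h_L$, then $\bm w$ is $\bm v$ with its $i$th symbol replaced by $x_{i+1}$. Either $i$ is a left site, or it is the largest index below $f$ with $x_i\neq x_{i+1}$. We discard the single sequence $\bm w$ of the latter kind. In the same way, we may assume that $\bm w'$ is $\bm v$ with a mark written at a right site.

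We may also discard the $O(n^s)$ elements of $S_s(\bm v)$. Any other $\bm z\in S_s(\bm w,\bm w')$ has distance exactly $s+1$ from $\bm v$ and carries both marks. Hence $\bm z\in Z_s$.

If instead $\bm y$ loses the two positions on the left, the same argument applies. Its last subcase does not occur, because $(\bm y,\bm x)$ is not sliding.

\emph{Case 2: $t\geq3$.} By Claim~\ref{cl-close}, $\bm z\in B_{t-2,s}(\bm w)$ for one of $O(n)$ sequences $\bm w\in D_2(\bm x)\cup D_2(\bm y)$. Suppose, say, that $\bm w\in D_2(\bm x)$. By 1) of Lemma~\ref{lem-two}, all but $O(n^{e-3})$ elements of $B_{t-2,s}(\bm w)\cap B_{t,s}(\bm y)$ lie in
$$D_{t-2}\big(S_s(\bm w)\cap B_{2,s}(\bm y)\big)\subseteq D_{t-2}\big(B_{2,s}(\bm x,\bm y)\big).$$
The claim now follows from Case 1 and the identity $D_{t-2}(\Omega_{2,s})=\Omega_{t,s}$.
\end{IEEEproof}

For $s\geq1$, define
\begin{align}
\Phi(\lambda,\mu)&=Q^{s+1}-(Q-\lambda)^{s+1}-(Q-\mu)^{s+1}+(Q-\lambda-\mu)^{s+1},\nonumber\\
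\Gamma(\bm x,\bm y)&=\frac{|D_1(\bm x,\bm y)|\,Q^s}{(t-1)!\,s!}+\frac{|S_1(\bm x,\bm y)|\,Q^{s-1}}{t!\,(s-1)!}+\frac{\Phi(\lambda,\mu)}{(t-2)!\,(s+1)!}.\label{eq-Gamma}
\end{align}

\begin{lem}\label{lem-lead}
For $t\geq2$ and $s\geq1$, we have $|B_{t,s}(\bm x,\bm y)|\leq\Gamma(\bm x,\bm y)n^{e-1}+O(n^{e-2})$. If $\bm x$ has $n-O(1)$ runs, then $|B_{t,s}(\bm x,\bm y)|=\Gamma(\bm x,\bm y)n^{e-1}+O(n^{e-2})$.
\end{lem}
\begin{IEEEproof}
The number of sequences at distance $s+1$ from $\bm v$ that avoid the marks at $\xi n$ given sites is $((Q-\xi)n)^{s+1}/(s+1)!+O(n^s)$. By inclusion--exclusion,
$$|Z_s|=\Phi(\lambda,\mu)\frac{n^{s+1}}{(s+1)!}+O(n^s).$$
The upper bound follows from Claim~\ref{cl-struct} and Lemma~\ref{lem-size}.

If $\bm x$ has $n-O(1)$ runs, then so do $\bm v$ and the centers of the balls forming $\Omega_{t,s}$. Lemma~\ref{lem-size} therefore gives the sizes of these balls and of $D_{t-2}(Z_s)\subseteq B_{t-2,s+1}(\bm v)$. Any two of these sets meet in $O(n^{e-2})$ elements. This follows from 1) of Lemma~\ref{lem-two} when their numbers of deletions differ, and from 2) when they are equal. The lower bound follows from \eqref{eq-incl}.
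\end{IEEEproof}

\section{Proof of Theorem \ref{thm-main}}

From now on, $t\geq2$ and $s\geq1$. Lemma~\ref{lem-lead} cannot separate pairs whose intersection sizes differ by $O(n^{e-2})$. For this we need two more lemmas. The first determines the ends of an extremal pair.

Say that $\bm x$ has a \emph{proper beginning} if either $q=2$ and $x_{[1,p-1]}$ is alternating, or $q\geq3$, $x_{[2,p-1]}$ is alternating and $x_1\notin\{x_2,x_3\}$.

\begin{lem}\label{lem-ends}
Fix a positive integer $C$, and let $n$ be sufficiently large. Let $(\bm x,\bm y)$ be sliding, with $D_1(\bm x,\bm y)\neq\emptyset$, $\lambda,\mu\geq1/3$ and $\lambda+\mu\geq1-C/n$. If $\bm x$ does not have a proper beginning, then some pair with the same length and Hamming distance has a strictly larger intersection.
\end{lem}
\begin{IEEEproof}
The hypotheses give $f\leq C+1$ and show that $\bm x$ has $n-O(1)$ runs. Put $\ell=C+2$, $\bar{\bm x}=x_{[\ell+1,n]}$ and $\bar{\bm y}=y_{[\ell+1,n]}$. We keep $\bar{\bm x}$ and $\bar{\bm y}$ fixed and vary the common prefix $x_{[1,\ell]}$, subject to $x_\ell\neq x_{\ell+1}$.

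\emph{Step 1: Dependence on the prefix.} For $(d,c)\in[0,t]\times[0,s]$, put
$$X_{d,c}=B_{t-d,s-c}(x_{[\ell+d+1,n]}),\qquad Y_{d,c}=B_{t-d,s-c}(y_{[\ell+d+1,n]}).$$
These sets do not depend on the prefix, and they shrink as $d$ or $c$ grows. The \emph{corners} of $\bm u\in\Sigma_q^\ell$ are the coordinatewise minimal pairs $(d,c)$ in this range with $\bm u\in B_{d,c}(x_{[1,\ell+d]})$. By Observation 1, the set of $\bm z$ with $\bm u\bm z\in B_{t,s}(\bm x,\bm y)$ is the union of $X_{d,c}\cap Y_{d',c'}$ over all corners $(d,c)$ and $(d',c')$ of $\bm u$.

Let $\bm u\neq x_{[1,\ell]}$, so that $(0,0)$ is not a corner. We claim that $|X_{d,c}\cap Y_{d',c'}|=O(n^{e-3})$, unless both corners lie in $\{(1,0),(0,1)\}$ or the two corners are $(2,0)$ and $(0,1)$.

This is clear if either coordinate sum is at least $3$. By symmetry, it remains to consider $d+c=2\geq d'+c'$, with $d\leq d'$ if both sums equal $2$. If $d<d'$, use 1) of Lemma~\ref{lem-two}. If $d=d'$, then $c=c'$ by minimality, and 2) of that lemma applies because the two suffixes are distinct. If $d>d'$, then $d'+c'=1$, and minimality gives $c<c'$. This leaves only $(d,c)=(2,0)$ and $(d',c')=(0,1)$, proving the claim.

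Thus, up to $O(n^{e-3})$, the contribution of $\bm u$ depends only on which of $(1,0)$, $(0,1)$ and $(2,0)$ are corners. Let $r\geq2$ be the number of runs of $x_{[1,\ell+1]}$, and put
$$m=|\{\bm u\in D_2(x_{[1,\ell+2]}):\dH(\bm u,x_{[1,\ell]})=1\}|.$$
By Observation 2, exactly one $\bm u$ has both $(1,0)$ and $(0,1)$ as corners, and $r-2$ have $(1,0)$ but not $(0,1)$. Of the others, $m-1$ have both $(0,1)$ and $(2,0)$, and $Q\ell-m$ have $(0,1)$ but not $(2,0)$. All further $\bm u\neq x_{[1,\ell]}$ contribute $O(n^{e-3})$. Hence
\begin{equation}\label{eq-prefix}
|B_{t,s}(\bm x,\bm y)|=R_0+rR_1+m(R_3-R_2)+O(n^{e-3}),
\end{equation}
where $R_0$ does not depend on the prefix and
$$R_1=|X_{1,0}\cap Y_{1,0}|,\qquad R_2=|X_{0,1}\cap Y_{0,1}|,\qquad R_3=|(X_{0,1}\cup X_{2,0})\cap(Y_{0,1}\cup Y_{2,0})|.$$

\emph{Step 2: Both $R_1$ and $R_3-R_2$ are at least a positive constant times $n^{e-2}$.} By Observation 3, $x_{[\ell+2,n]}$ and $y_{[\ell+2,n]}$ have a common single-deletion output $\bm w$. So $R_1\geq|B_{t-2,s}(\bm w)|$, and Lemma~\ref{lem-size} applies.

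The pair $(\bar{\bm x},\bar{\bm y})$ is sliding. We use bars for the objects attached to it in Section III; in particular, $\bar{\bm v}=x_{[\ell+3,n]}$. Let $Z'$ consist of the sequences at distance exactly $s$ from $\bar{\bm v}$ that carry the mark at some right site. Then $\bar Z_{s-1}\subseteq Z'\subseteq B_{2,s-1}(\bar{\bm y})$, and $D_{t-2}(Z')\subseteq X_{2,0}\cap Y_{0,1}$.

Apply Claim~\ref{cl-struct} with $s-1$ in place of $s$. It shows that all but $O(n^{e-3})$ elements of $X_{0,1}\cap Y_{0,1}$ lie in $\bar\Omega_{t,s-1}\cup D_{t-2}(\bar Z_{s-1})$. Moreover, $|\bar\Omega_{t,s-1}\cap X_{2,0}|=O(n^{e-3})$ by 1) of Lemma~\ref{lem-two}. Using Lemma~\ref{lem-size}, we obtain
$$R_3-R_2\geq|D_{t-2}(Z')|-|D_{t-2}(\bar Z_{s-1})|-O(n^{e-3})=|Z'\backslash\bar Z_{s-1}|\frac{n^{t-2}}{(t-2)!}-O(n^{e-3}).$$
Writing the marks at any $s$ right sites gives $|Z'\backslash\bar Z_{s-1}|\geq\binom{\mu n}{s}$, as required.

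\emph{Step 3: The best prefix.} Put $j=f-1$. Then $x_{[j+1,\ell+2]}$ is alternating, and $x_j\neq x_{j+2}$ if $j\geq1$. Let $\bm u$ differ from $x_{[1,\ell]}$ only at $i$. It is counted by $m$ if and only if $u_k=x_{k+\pi(k)}$ for all $k$, for some non-decreasing $\pi:[\ell]\to\{0,1,2\}$. Necessarily $u_i\in\{x_{i+1},x_{i+2}\}\backslash\{x_i\}$.

For $i\geq j$ this condition is also sufficient: take $\pi=0$ before $i$ and $\pi=2$ after $i$. So each $i>j$ contributes one sequence. If $j\geq1$, then $i=j$ contributes two when $x_j\neq x_{j+1}$, and one otherwise. For $i<j$, we need $1\leq\pi(i)\leq\pi(j)\leq1$, which forces $x_i\neq x_{i+1}=\cdots=x_{j+1}$. These indices together contribute at most one sequence, and only if $j\geq2$ and $x_j=x_{j+1}$. Therefore
$$m=\ell\ \text{ if }j=0;\qquad m=\ell-j+2\ \text{ if }j\geq1,\ x_j\neq x_{j+1};\qquad m\leq\ell\ \text{ if }j\geq1,\ x_j=x_{j+1}.$$

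For $q=2$, a proper beginning has $(r,m)=(\ell+1,\ell)$, while any other beginning has $r\leq\ell$ and $m\leq\ell$. For $q\geq3$, a proper beginning has $(r,m)=(\ell+1,\ell+1)$, while any other has $r\leq\ell+1$ and $m\leq\ell$. By \eqref{eq-prefix} and Step 2, changing the first $\ell$ symbols so as to obtain a proper beginning strictly increases the intersection size.
\end{IEEEproof}

The second lemma gives the exact count. The erasing procedure in its proof is a variant of the $10$-elimination for the box-ball system, and \eqref{eq-omega} is the corresponding analogue of the fermionic formula; see \cite{Takagi,KS}. We prove what we need directly.

\begin{lem}\label{lem-count}
If $k$ and $l$ exceed a constant depending on $t$ and $s$, every $(h,k,l)$-pair satisfies $|B_{t,s}(\bm x,\bm y)|=P_h(k,l)$. Moreover, the polynomial $P_h$ is symmetric.
\end{lem}
\begin{IEEEproof}
For $\bm u$ of length $a\leq k-t$ and $d\in[0,t]$, let $F_{\bm u}(d)$ be the least $c$ with $\bm u\in B_{d,c}(x_{[1,a+d]})$. Call this non-increasing function the \emph{profile} of $\bm u$. Appending a symbol $u_i$ at position $i$ changes a profile $F$ into
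$$d\longmapsto\min_{d'\leq d}\big(F(d')+\dH(u_i,x_{i+d'})\big).$$

First suppose that $x_{[1,k]}$ is alternating. Label $u_i$ by $0$ if $u_i=x_i$, by $1$ if $u_i=x_{i+1}$, and by $*$ otherwise. A label $*$ adds $1$ to the whole profile. A label $b\in\{0,1\}$ leaves $F(d)$ unchanged for $d\equiv b\pmod2$, and makes the replacement
\begin{equation}\label{eq-rule}
F(d)\leftarrow\min\{F(d)+1,F(d-1)\}\qquad\text{for }d\not\equiv b\pmod2,
\end{equation}
where $F(-1)=\infty$. Adding a constant commutes with \eqref{eq-rule}, so we can set the stars aside.

For a binary word $\bm w$, a \emph{switch} is a position $i$ with $w_i\neq w_{i-1}$, where $w_0=0$. Let $\bm w'$ be the result of erasing the symbols at all switches. Let $r_1\geq r_2\geq\cdots$ be the numbers of switches of $\bm w,\bm w',\bm w'',\ldots$ We claim that the profile produced by the labels $\bm w$ is
\begin{equation}\label{eq-profile}
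\sum_{i\geq1}\varphi_{r_i}.
\end{equation}
We use induction on the length. Write $r=r_1$, so that the last symbol of $\bm w$ is $r\bmod2$, and append a symbol $b$. Congruences below are modulo $2$.
\begin{itemize}
\item If $b\equiv r$, then $r$ is unchanged and $b$ is appended to $\bm w'$. For $d\geq1$ with $d\not\equiv r$, we have $\varphi_r(d-1)=\varphi_r(d)$. So \eqref{eq-rule} commutes with adding $\varphi_r$. The claim follows from the induction hypothesis for $\bm w'$ and $\bm w'b$ if $r\geq1$, and it is trivial if $r=0$.
\item If $b\not\equiv r$, then $r$ increases by one and $\bm w'$ is unchanged. For $d\equiv r$ with $d\leq r$, \eqref{eq-profile} gives $F(d-1)\geq F(d)+1$, so $F(d)$ increases by one. For $d\equiv r$ with $d>r$, we have $F(d-1)=F(d)=0$, so nothing changes. The total change is $\varphi_{r+1}-\varphi_r$, as required.
\end{itemize}

Suppose $\bm u$ has $j$ stars, and assign it the tuple $\tau=(j;r_1,\ldots,r_{s+1})$ given by its other labels. If $\tau$ is not a type, then $F_{\bm u}>s$ on $[0,t]$. Otherwise
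$$\min\{F_{\bm u}(d),s+1\}=\min\{F_\tau(d),s+1\}.$$
Indeed, both sides equal $s+1$ if $r_{s+1}>d$, and the omitted terms of \eqref{eq-profile} vanish if $r_{s+1}\leq d$.

We now count the sequences of each type. Fix $\bm w'$ of length $a'$ with $r'$ switches. A word $\bm w$ with $r$ switches that reduces to $\bm w'$ is determined by the numbers of erased symbols in the $a'+1$ gaps of $\bm w'$. The number just before $w'_i$ is odd exactly when $i$ is a switch of $\bm w'$, and the last gap is unrestricted. So there are $\binom{a'+b}{b}$ such words, where $b=\lfloor(r-r')/2\rfloor$. Start from one of the $\binom{a_s}{r_{s+1}}$ words of length $a_s$ with $r_{s+1}$ switches, apply this count $s$ times, and insert the stars. This gives \eqref{eq-omega}.

For $q\geq3$, the first symbol of $\bm x$ has been changed. The choices $u_1=x_1$, $u_1=x_2$ and $u_1=x_3$ now give the profiles $(0,0,0,\ldots)$, $(1,0,0,\ldots)$ and $(1,1,0,\ldots)$. These are the profiles of the label words $0$, $1$ and $10$. The other $q-3$ choices act as stars. Thus one choice of a star in the first position is replaced by the word $10$. Prefixing $10$ increases $r_1$ by $2$ and leaves $\bm w'$ unchanged. The number of sequences of type $\tau$ is therefore \eqref{eq-M}.

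Write an output as $\bm u\bm z\bm u'$, with parts of lengths $k-t$, $t+h$ and $l-t$. By reversal, the same analysis assigns a tuple $\tau'$ to $\bm u'$. By Observation 1, the output lies in $B_{t,s}(\bm x,\bm y)$ if and only if $\tau$ and $\tau'$ are types and $\bm z\in W(\bm x^\circ)\cap W(\bm y^\circ)$. Summing gives \eqref{eq-P}. Finally, the reversal of an $(h,k,l)$-pair is an $(h,l,k)$-pair, so $P_h$ is symmetric.
\end{IEEEproof}

We can now prove the theorem.

\begin{IEEEproof}[Proof of Theorem \ref{thm-main}]
An $(h,k,l)$-pair is sliding and has $n-O(1)$ runs, with $\lambda n=k-O(1)$ and $\mu n=l-O(1)$. By Observation 3 and Lemmas~\ref{lem-lead} and~\ref{lem-count}, we get $N_h(n)=\gamma_hn^{e-1}+O(n^{e-2})$, with $\gamma_h$ as in \eqref{eq-gamma}.

Let $(\bm x,\bm y)$ maximize $|B_{t,s}(\bm x,\bm y)|$ among the pairs considered in 1), or among those considered in 2). Put $h=2$ or $h=1$, respectively.

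\emph{Step 1: The pair is an $(h,k,l)$-pair with $k-l=o(n)$.} Lemma~\ref{lem-lead} gives $\Gamma(\bm x,\bm y)\geq\gamma_h-O(1/n)$. On the triangle $\lambda,\mu\geq0$, $\lambda+\mu\leq1$, we have
$$\frac{\partial\Phi}{\partial\lambda}=(s+1)\big((Q-\lambda)^s-(Q-\lambda-\mu)^s\big)\geq(s+1)\mu^s,$$
and hence
\begin{equation}\label{eq-stab}
\Phi(\lambda,\mu)\leq\Phi(1-\mu,\mu)-(s+1)\mu^s(1-\lambda-\mu).
\end{equation}
The function $\Phi(1-\mu,\mu)$ is strictly concave on $[0,1]$, with its maximum at $\mu=1/2$. By Observation 3, $\gamma_h$ is therefore the sum of separate upper bounds for the three terms of \eqref{eq-Gamma}. Each term must be within $O(1/n)$ of its bound.

For the first two terms, this means that $\bm x$ and $\bm y$ differ by an adjacent transposition when $h=2$. For the third, \eqref{eq-stab} shows that the pair is sliding, that $\mu=1/2+o(1)$, and that $\lambda+\mu=1-O(1/n)$. In particular, $x_{[f,p+1]}$ and $y_{[p'-1,g+2]}$ are alternating. After a permutation of the alphabet, the substrings of $\bm x$ and $\bm y$ on $[p-2,p'+2]$ are thus $101001$ and $100101$ if $h=2$, and $10102$ and $10202$ if $h=1$.

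Apply Lemma~\ref{lem-ends} to the pair, and also to its reversal with the names exchanged. By maximality, both ends are as in Definition~\ref{def-pair}. This completes Step 1.

\emph{Step 2: We have $|k-l|\leq1$.} Write $m=k+l$ and $\delta=k-l$. By Lemmas~\ref{lem-lead} and~\ref{lem-count}, for all sufficiently large $k$ and $l$,
\begin{equation}\label{eq-top}
P_h(k,l)=m^{e-1}\Big(\gamma_h-\theta+\frac{\Phi(k/m,l/m)}{(t-2)!\,(s+1)!}\Big)+O(m^{e-2}).
\end{equation}
The main term is a homogeneous polynomial of degree $e-1$ in $k,l$. So the error term is also a polynomial, and its growth along rays shows that its degree is at most $e-2$. Since $P_h$ is symmetric, we can write
$$P_h(k,l)=\sum_{i\geq0}c_i(m)\delta^{2i},\qquad\deg c_i\leq e-1-2i.$$
Now $\Phi(\frac12+\xi,\frac12-\xi)=\Phi(\frac12,\frac12)-s(s+1)(Q-\frac12)^{s-1}\xi^2+O(\xi^4)$. Hence $c_1(m)=-\eta m^{e-3}+O(m^{e-4})$ for a constant $\eta>0$.

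Let $\delta_0\in\{0,1\}$ have the parity of $m$. If $|\delta|>\delta_0$ and $\delta=o(m)$, then
$$P_h(k,l)-N_h(n)=(\delta^2-\delta_0^2)\,m^{e-3}\Big(-\eta+O\Big(\frac1m+\frac{\delta^2}{m^2}\Big)\Big)<0.$$
So a maximizing pair has $|k-l|\leq1$. Conversely, every $(h,k,l)$-pair with $|k-l|\leq1$ has intersection size $N_h(n)$, by Lemma~\ref{lem-count}. This proves 1) and 2).

\emph{Step 3: The whole space.} If $q=2$ and $\dH(\bm x,\bm y)=1$, then $\Gamma(\bm x,\bm y)\leq\gamma_2-1/((t-1)!\,s!)$, so the pair is not extremal. If $q\geq3$, the read coverage is $\max\{N_1(n),N_2(n)\}$, and $\gamma_2-\gamma_1$ has the sign of $t(q-1)-s(q-2)$. This proves 3).
\end{IEEEproof}

\begin{exam}\label{ex-21}
Let $t=2$, $s=1$ and $h=2$, so that $\bm x^\circ=101001$ and $\bm y^\circ=100101$. Put $\varepsilon=1-\delta_{q,2}$. Group the types by the word $F_\tau(0)F_\tau(1)F_\tau(2)$, writing $2$ for any value above $1$. The table lists the total weight of each group and the values of $K_2$, which count words of length $4$. The matrix $K_2$ is symmetric, and all entries not determined by the table are zero.
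\begin{center}
\renewcommand\arraystretch{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Group&$\sum M_a(\tau)$&$K_2(\cdot,000)$&$K_2(\cdot,100)$&$K_2(\cdot,200)$&$K_2(\cdot,110)$\\\hline
$000$&$1$&$20q-24$&$7q-2$&$7q-4$&$8$\\
$100$&$1$&$7q-2$&$7$&$4$&$3$\\
$200$&$a-1$&$7q-4$&$4$&$2$&$2$\\
$110$&$a-1+\varepsilon$&$8$&$3$&$2$&$1$\\
$111$&$(q-2)a-\varepsilon$&$7$&$2$&$2$&$0$\\
$210$&$a-2$&$4$&$0$&$0$&$0$\\
$220$&$\binom{a-2}2$&$2$&$0$&$0$&$0$\\
$211$&$(a-2)^2+(q-2)a(a-1)$&$2$&$0$&$0$&$0$\\\hline
\end{tabular}
\end{center}
With $n=k+l+2$, formula \eqref{eq-P} becomes
$$P_2(k,l)=3n^2-26n+63+4\varepsilon+(q-2)(2n^2-12n+20)+(k-3+\varepsilon)(l-3+\varepsilon).$$
Since $2(q-1)>q-2$, for all sufficiently large $n$ we obtain
$$\nu(\Sigma_q^n;B_{2,1})=\begin{cases}
\lfloor13n^2/4\rfloor-30n+79,&q=2,\\
\lfloor13n^2/4\rfloor-29n+76+(q-2)(2n^2-12n+20),&q\geq3.
\end{cases}$$
\end{exam}

\begin{rem}\label{rem-code}
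Suppose $D_1(\bm x,\bm y)=S_1(\bm x,\bm y)=\emptyset$, as in a code that corrects one deletion or one substitution. For $t=s=1$, this lowers the order of the intersection size from $n$ to a constant \cite{SCQ1}. For deletions alone, it also saves a factor of order $n$ \cite{GY,SG}.

For $t\geq2$ and $s\geq1$, the worst-case order does not drop. By Lemma~\ref{lem-lead}, the maximum over such pairs is $\theta n^{e-1}+O(n^{e-2})$, and $\theta>0$. For the lower bound, take $\bm x=\bm L\,1001\,A_l(10)$ and $\bm y=\bm L\,0110\,A_l(10)$, with $\bm L$ as in Definition~\ref{def-pair} and $|k-l|\leq1$. This pair is sliding, has Hamming distance $4$, and satisfies $D_1(\bm x,\bm y)=\emptyset$ by Observation 3.
\end{rem}

\section{Conclusions and future work}

For fixed $q\geq2$, $t\geq2$ and $s\geq1$ and all sufficiently large $n$, we found the maximum intersection size of two $t$-deletion $s$-substitution balls and all pairs attaining it. One more read than the value in 3) of Theorem~\ref{thm-main} is necessary and sufficient for uncoded reconstruction. For every code with minimum Hamming distance at least $2$, $N_2(n)+1$ reads suffice. This many are necessary for some coset of the single parity-check code, since the two sequences of a $(2,k,l)$-pair have the same sum.

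We did not estimate the length from which Theorem~\ref{thm-main} holds, and our argument does not allow $t$ and $s$ to grow with $n$. The theorem also leaves out $t=1$, where sliding contributes nothing to the leading term. Finally, Remark~\ref{rem-code} suggests determining the exact read coverage of codes that correct a given number of errors, and of codes that avoid long alternating substrings.

\end{document}
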